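# Calibration Count Reuse: When Validity Determines Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal score that reuses calibration label counts can be valid on average yet fail on the calibration sample at hand. We show that such failure is exponentially unlikely in both families whose marginal validity was characterized by Chopra (2026). For nondecreasing separable scores and nonincreasing normalized weights, every moment of the conditional miscoverage is at most the corresponding Beta moment of split conformal prediction. The optimal exponential tail bound follows, with no dependence on the number of classes and no stability assumption. Additive penalties obey the exact Beta tail bound. Finite batch versions require only exchangeability and permit pooled features. The proofs count failing splits by exterior algebra. For general scores, a criterion on transfers of $\ell$ counts controls $\ell$ moments but need not control the next. At fixed $\ell$, undercoverage can persist with constant probability once the number of classes is proportional to the sample size. The same criterion shows that converged empirical prior transport never overcovers in the absence of ties.

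## 1 Introduction

A calibration sample is usually drawn once and used many times. Split conformal prediction supports this practice because its conditional miscoverage is dominated by a Beta law (Vovk, 2012). Chopra (2026) showed that a score may also depend on the calibration label counts and keep marginal coverage, provided that moving a count into a class does not make that class more conforming. Does valid count reuse also keep the conditional guarantee?

The marginal proof cannot decide this. It compares the procedure with a full conformal reference, and full conformal prediction has no general conditional guarantee (Bian and Barber, 2023). Conditioning on the counts freezes the score, but it introduces an error of order $\sqrt{K/n}$ for $K$ classes and $n$ observations. That error does not vanish with a few observations per class, which is where count reuse matters most.

Theorem 2 answers the question positively for both valid families, at every $n$ and $K$. It bounds the number of splits of a fixed pool in which all queries are missed. Theorem 3 gives exact stochastic domination for additive penalties. Theorem 5 shows that the original transfer criterion alone would not suffice. We begin with a small example of the counting argument.

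## 2 A four row batch

Let rows 1, 2, 3 belong to class 1 and row 4 to class 2. Their true-label nonconformity scores are $(2c_1-1,\,2,\,4,\,5)$, where $c_1$ is the calibration count of class 1. Each score is nondecreasing in its own class count, so the rule is marginally valid. Choose two calibration rows at random. A query is missed if its score exceeds the smaller calibration score.

| Calibration rows | Scores of rows 1–4 | Threshold | Missed queries |
|---|---|---|---|
| 1, 4 | (1, 2, 4, 5) | 1 | **2, 3** |
| 2, 3 | (3, 2, 4, 5) | 2 | **1, 4** |
| 1, 2 | (3, 2, 4, 5) | 2 | **3, 4** |
| 2, 4 | (1, 2, 4, 5) | 2 | 3 |
| 1, 3 | (3, 2, 4, 5) | 3 | 4 |
| 3, 4 | (1, 2, 4, 5) | 4 | none |

A fixed score never misses its lowest row. Here every row belongs to a missed pair, so no fixed score misses all the pairs that this rule misses. Yet there are three such pairs, exactly as many as for four fixed distinct scores.

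The bold pairs are listed in order of their smaller score: 2, 3, 4. In each of these splits, the higher-scoring calibration row belongs to every later bold pair. This is the hypothesis of the skew Bollobás set-pair inequality, which allows at most three pairs. The same ordering works at every sample size.

## 3 Setup and a transfer criterion beyond one query

**Permitted information.** There are $n$ calibration rows and $M$ queries, with $P=n+M$ and labels in $[K]$. Row $i$ has feature marks $V_i=(V_i(h))_{h\le K}$. Fixed measurable functions give real scores
$$S_i(h;c)=\Psi_h(V_i(h),c),\qquad c_h=\#\{i\le n:Y_i=h\}.$$
Write $S_i(c)=S_i(Y_i;c)$. We assume that the $P$ marked rows $(V_i,Y_i)$ are exchangeable. For exchangeable data, this allows any marks computed equivariantly from the pooled features. In the *iid case* the marked rows form an iid sequence, as when each mark uses only its own row.

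**Misses and the fixed-score benchmark.** For $0<\alpha<1$, put $k=\lceil(n+1)(1-\alpha)\rceil$ and $r=n+1-k$, so that $r/(n+1)\le\alpha$. A query is missed when at least $k$ calibration scores are strictly below its true-label score. We assume $r\ge1$, since otherwise nothing is missed. Let $W$ count the missed queries. In the iid case, let $\mu$ be the probability of a miss given the calibration sample.

Let $B\sim\operatorname{Beta}(r,k)$ and $W_0\mid B\sim\operatorname{Bin}(M,B)$. These are the laws of $\mu$ and $W$ for count-free scores without ties (Vovk, 2012; Marques, 2023; Gazin et al., 2024). We use
$$m_\ell:=\mathbb E B^\ell=\prod_{i=0}^{\ell-1}\frac{r+i}{n+1+i}=\binom{r+\ell-1}{\ell}\Big/\binom{n+\ell}{\ell}.\tag{1}$$
Such scores miss at least $w$ queries exactly when the top $L=w+r-1$ rows include fewer than $r$ calibration rows. Hence, for $1\le w\le M$,
$$\Pr\{W_0\ge w\}=\binom Pn^{-1}\sum_{i=0}^{r-1}\binom Li\binom{P-L}{n-i}.\tag{2}$$

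**Transfers of higher order.** A rule satisfies the *transfer criterion of order $\ell$* if the following holds for every realization of the marks. Whenever $c\ne c'$ are count vectors of total $n$ with $\sum_h(c'_h-c_h)_+\le\ell$, some class $j$ has
$$c'_j>c_j\qquad\text{and}\qquad S_i(j;c')\ge S_i(j;c)\ \text{ for all rows } i.\tag{3}$$
Order one is Chopra's criterion. At higher orders, only one of the classes that gain counts must satisfy the score inequality.

### 3.1 Counting failing splits

The following lemma is a weak saturation bound of the kind proved by Kalai (1984) and Pikhurko (2001). It contains the skew Bollobás inequality (Frankl, 1982; Kalai, 1984). The exterior algebra method is taken from that literature, and we include a proof in the form needed here.

**Lemma 1 (Exchange bound).** *Let $1\le r\le n$, $1\le w\le P-n$, and $L=w+r-1$. Let $\mathcal B$ be a family of $n$-subsets of $[P]$ and let $\Phi:\mathcal B\to\mathbb R$. Suppose each $D\in\mathcal B$ has sets $H_D\subseteq D$ and $Q_D\subseteq[P]\setminus D$, of sizes $r-1$ and $w$, such that*
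$$D'\in\mathcal B\setminus\{D\},\quad H_D\subseteq D'\subseteq D\cup Q_D\quad\Longrightarrow\quad\Phi(D')>\Phi(D).\tag{4}$$
*Then $|\mathcal B|\le\sum_{i=0}^{r-1}\binom Li\binom{P-L}{n-i}$.*

*Proof.* Let $F\subseteq\mathbb R^P$ consist of the evaluations at $1,\dots,P$ of polynomials of degree less than $L$. It has dimension $L$, and any $L$ coordinates of a vector in $F$ can be prescribed. Extend a basis of $F$ to a basis of $\mathbb R^P$. Let $U\subseteq\bigwedge^n\mathbb R^P$ be spanned by the wedges of these basis vectors that have at least $r$ factors in $F$. The claimed bound is the codimension of $U$. It therefore suffices to show that the coordinate wedges $e_D$, $D\in\mathcal B$, are linearly independent modulo $U$.

Fix $D$. For $a\in Q_D$, let $z_a\in F$ equal one at $a$ and zero on the rest of $H_D\cup Q_D$. Put $\eta_D=\bigwedge_{a\in Q_D}z_a$. The coefficient of $e_J$ in $\eta_D$ is $\pm1$ for $J=Q_D$ and zero whenever $J$ meets $H_D$.

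Let $\chi_D(\omega)$ be the coefficient of $e_{D\cup Q_D}$ in $\omega\wedge\eta_D$. This functional vanishes on $U$, because a wedge of $r+w>L$ vectors in $F$ is zero. Also $\chi_D(e_D)=\pm1$. If $\chi_D(e_{D'})\ne0$, then $D'\subseteq D\cup Q_D$ and $(D\cup Q_D)\setminus D'$ avoids $H_D$. By (4), for $D'\in\mathcal B$ this forces $D'=D$ or $\Phi(D')>\Phi(D)$.

Given a nonzero combination $\omega=\sum_{D\in\mathcal B}a_De_D$, choose $D$ maximizing $\Phi$ among the sets with $a_D\ne0$. Then $\chi_D(\omega)=\pm a_D\ne0$, so $\omega\notin U$. ∎

### 3.2 Beta moments for both valid families

Write $\operatorname{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

**Theorem 2 (Transfer order and moment domination).**

*(a) Under the criterion of order $\ell$,*
$$\mathbb E\binom W\ell\le\mathbb E\binom{W_0}\ell,\qquad\text{and in the iid case}\qquad\mathbb E\mu^\ell\le\mathbb E B^\ell.$$

*(b) The criterion holds at every order for the separable and normalized families*
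$$S_i(h;c)=\phi_h(V_i(h),c_h),\qquad S_i(h;c)=-p_i(h;c)=-\frac{A_{ih}f_h(c_h)}{\sum_jA_{ij}f_j(c_j)},$$
*where each $\phi_h$ is nondecreasing in the count, the $A_{ih}$ are positive marks, and each $f_h$ is positive and nonincreasing.*

*(c) If the criterion holds at every order, then for $t\ge0$,*
$$\Pr\{W/M\ge\alpha+t\}\le\exp\left\{-\frac{2t^2}{1/M+1/(n+2)}\right\}.\tag{5}$$
*In the iid case, for $\alpha<\epsilon<1$,*
$$\Pr\{\mu\ge\epsilon\}\le e^{-(n+1)\operatorname{kl}(\alpha,\epsilon)}\le e^{-2(n+1)(\epsilon-\alpha)^2}.\tag{6}$$

*Proof.* (a) We may assume $M\ge\ell$: otherwise the batch inequality is trivial, and $\mu$ does not depend on $M$. Fix the first $n+\ell$ marked rows. Call an $n$-subset $D$ *bad* if calibrating on $D$, with its own counts $c(D)$, misses all $\ell$ remaining rows. For bad $D$, let $Q_D$ be those remaining rows and put
$$t(D)=\min_{a\in Q_D}S_a(c(D)).$$
Let $H_D$ consist of $r-1$ rows of $D$ with the highest scores at $c(D)$, breaking ties arbitrarily. Since every query is missed, the other $k$ rows of $D$ score strictly below $t(D)$.

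Suppose that $D'\ne D$ is bad and contains $H_D$. We claim that some $a\in D\setminus D'$ satisfies $S_a(c(D'))\le S_a(c(D))$. If the two count vectors agree, any row of $D\setminus D'$ will do. Otherwise, $c(D)$ arises from $c(D')$ by at most $\ell$ transfers. The criterion supplies a class $j$ with $c_j(D)>c_j(D')$ whose scores do not decrease, and $D\setminus D'$ must contain a row of that class. This proves the claim.

The row $a$ is a query for $D'$. It lies in $D\setminus H_D$, because $H_D\subseteq D'$. Therefore
$$t(D')\le S_a(c(D'))\le S_a(c(D))<t(D).$$
Lemma 1 applies to the pool of size $n+\ell$, with $\Phi=-t$ and $w=\ell$. The pool size exceeds $L$ by $k$, so only the term $i=r-1$ survives. There are at most $\binom{r+\ell-1}{\ell}$ bad sets.

By exchangeability, all $\binom{n+\ell}{\ell}$ subsets are bad with the same probability. By (1), any $\ell$ specified queries are therefore all missed with probability at most $m_\ell$. Summing over sets of $\ell$ queries gives $\mathbb E\binom W\ell\le\binom M\ell m_\ell=\mathbb E\binom{W_0}\ell$. In the iid case, the probability that $\ell$ specified queries are all missed equals $\mathbb E\mu^\ell$.

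(b) For a separable rule, every class that gains counts satisfies (3). For a normalized rule, put $\rho_h=f_h(c'_h)/f_h(c_h)$. Then
$$p_i(j;c')=p_i(j;c)\,\frac{\rho_j}{\sum_hp_i(h;c)\rho_h}.\tag{7}$$
Classes that gain counts have $\rho_h\le1$, and all other classes have $\rho_h\ge1$. Some gaining class $j$ thus minimizes $\rho_h$ over the whole catalog. By (7), its probability does not increase in any row.

(c) For $s\ge0$, the expansion $e^{sW/M}=\sum_\ell(e^{s/M}-1)^\ell\binom W\ell$ has nonnegative coefficients. Part (a) and Hoeffding's lemma give
$$\mathbb Ee^{sW/M}\le\mathbb Ee^{sW_0/M}\le e^{s^2/(8M)}\,\mathbb Ee^{sB}.$$
A $\operatorname{Beta}(r,k)$ variable satisfies $\mathbb Ee^{s(B-\mathbb EB)}\le e^{s^2/(8(r+k+1))}$ (Marchal and Arbel, 2017). Since $\mathbb EB\le\alpha$, the Chernoff bound gives (5).

For (6), put $\psi(u)=\log\frac{r+u}{\epsilon(n+1+u)}$. This function increases from a negative value at zero and vanishes at some $u_*>0$. Markov's inequality with $\ell=\lceil u_*\rceil$ gives
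$$\log\Pr\{\mu\ge\epsilon\}\le\sum_{i=0}^{\ell-1}\psi(i)\le\int_0^{u_*}\psi(u)\,du=-(n+1)\operatorname{kl}\!\left(\frac r{n+1},\epsilon\right).$$
The equality uses the antiderivative $(n+1+u)\operatorname{kl}\big(\frac{r+u}{n+1+u},\epsilon\big)$. Finally apply $r/(n+1)\le\alpha<\epsilon$ and Pinsker's inequality. ∎

**What this settles.** Chopra (2026, Theorem 1) proves that, when $K\alpha\ge1$, a common map $\phi$ or common weight function $f$ is valid over all sample sizes, exchangeable laws, and marks if and only if it has the monotonicity in (b). Within these families, universal marginal validity therefore forces every moment bound in (a) and both tail bounds in (c). The separable family includes the row-dependent rank penalties of Liu et al. (2026), with calibration priors, in the form treated by Chopra.

**Quantifiers.** The bounds hold for every $K$ and with arbitrary ties. One changed count may move scores by any amount and may reorder a class. Count-free continuous scores give equality in (a) and attain the exponential rate $\operatorname{kl}(\alpha,\epsilon)$ in (6). For example, at $n=200$ and nominal 90%, conditional coverage falls to 80% or less with probability below $0.0007$, whatever the catalog.

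## 4 Additive penalties keep the exact Beta tail

Moment domination does not imply domination of every tail probability. Additive rules have a second potential that gives this stronger conclusion.

**Theorem 3 (Exact stochastic domination).** *Let $S_i(h;c)=s_i(h)+g_h(c)$ with real marks $s_i(h)$. Suppose some function $G$ satisfies*
$$G(c')\ge G(c)+\sum_hg_h(c)(c'_h-c_h)\tag{8}$$
*for all count vectors of total $n$. This holds whenever each $g_h$ is a nondecreasing function of $c_h$ alone. Then $\Pr\{W\ge w\}\le\Pr\{W_0\ge w\}$ for every $w$. In the iid case, for $0<\epsilon<1$,*
$$\Pr\{\mu>\epsilon\}\le\Pr\{B>\epsilon\}=\Pr\{\operatorname{Bin}(n,\epsilon)\le r-1\}.$$

*Proof.* For nondecreasing functions of the own-class count, take $G(c)=\sum_h\sum_{m=0}^{c_h-1}g_h(m)$. Inequality (8) then holds class by class.

Fix all $P$ marked rows and $1\le w\le M$. Call an $n$-subset $D$ bad if calibrating on it misses at least $w$ other rows, and let $Q_D$ be any $w$ of them. Choose $H_D$ as before, and put $c=c(D)$. At these counts, every row of $Q_D$ scores strictly above every row of $D\setminus H_D$. Define
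$$\Phi(D)=\sum_{i\in D}s_i(Y_i)+G(c(D)).$$
Suppose $D'\ne D$ is an $n$-subset with $H_D\subseteq D'\subseteq D\cup Q_D$. Then $D'$ replaces some rows of $D\setminus H_D$ by equally many rows of $Q_D$. By (8),
$$\Phi(D')-\Phi(D)\ge\sum_{i\in D'\setminus D}S_i(c)-\sum_{i\in D\setminus D'}S_i(c)>0.$$
Lemma 1, exchangeability, and (2) prove the batch statement.

In the iid case, $W/M\to\mu$ almost surely and $W_0/M\to B$ in distribution as $M\to\infty$. Since $B$ has a continuous law,
$$\Pr\{\mu>\epsilon\}\le\liminf_M\Pr\{W/M>\epsilon\}\le\lim_M\Pr\{W_0/M>\epsilon\}=\Pr\{B>\epsilon\}.\qquad∎$$

**Scope.** A calibration rank chosen from the usual binomial tolerance table remains valid for these rules without correction. After increasing transformations of the score, the theorem covers unnormalized weights $-A_{ih}f_h(c_h)$ with nonincreasing $f_h$, and the normalized family at $K=2$. It also covers $g(c)=\Sigma c$ for symmetric positive semidefinite $\Sigma$, with $G(c)=c^\top\Sigma c/2$. Such a rule shares counts among related classes and need not satisfy the criterion of order one.

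**Why Theorem 2 is stated for moments.** The criterion at every order does not imply exact domination. Randomly split four rows with labels $1,2,3,3$, taking $n=M=2$ and $k=1$. Set
$$\Psi_1=1,\qquad\Psi_2=4\cdot\mathbf 1\{c_1=0\}-1,\qquad\Psi_3=2\cdot\mathbf 1\{c_2=0\}.$$
The smallest class that gains counts always satisfies (3). The calibration labels $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{3,3\}$ miss a query of class $3,3,1,2$, respectively. Thus $\Pr\{W\ge1\}=1$, whereas $\Pr\{W_0\ge1\}=5/6$.

## 5 Applying the criterion to converged transport

Empirical prior transport, as in Conf-OT (Silva-Rodríguez et al., 2025), rescales a positive feature kernel toward the calibration frequencies. Chopra (2026) shows that one cycle gives a subset of the all-count full conformal set and that this containment can fail after three cycles. At convergence, the coverage error again has a definite sign.

For a pseudocount $a>0$, the converged probabilities are the unique ones of the form
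$$p_i(h;c)=\frac{A_{ih}b_h}{\sum_jA_{ij}b_j},\qquad b_h>0,\qquad\sum_{i=1}^Pp_i(h;c)=P\,\frac{c_h+a}{n+Ka}$$
(Sinkhorn, 1967). The score is $-p_i(h;c)$.

**Proposition 4 (Converged transport never overcovers).** *If the $P$ true-label scores are almost surely distinct, then $\mathbb E\binom{M-W}{\ell}\le\mathbb E\binom{M-W_0}{\ell}$ for every $\ell$. In particular, marginal coverage is at most $k/(n+1)$.*

*Proof.* Let $c\ne c'$ have multipliers $b,b'$, and put $\rho_h=b'_h/b_h$. Identity (7) holds. The ratios are not all equal, because the column sums differ. If $j$ maximizes $\rho_j$, positivity gives $p_i(j;c')>p_i(j;c)$ in every row. Summing over rows gives $c'_j>c_j$. Hence the reversed score $+p$ satisfies the criterion at every order.

Without ties, a query is covered under $-p$ exactly when at least $r$ calibration probabilities lie below its own. This is a miss under $+p$ with $k$ and $r$ interchanged. Apply Theorem 2(a), noting that $1-B\sim\operatorname{Beta}(k,r)$. ∎

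## 6 How severe can valid reuse be?

Outside the two families, a rule may satisfy the criterion only up to a fixed order. Fix $\alpha$ and $\ell$. Let $\Delta_n(\epsilon)$ be the supremum of $\Pr\{\mu>\epsilon\}$ over iid laws on $K_n$ classes and rules satisfying the criterion of order $\ell$. All these rules are marginally valid.

**Theorem 5 (Fixed order and catalog size).**

*(a) If $K_n/n\to0$, then $\Delta_n(\epsilon)\to0$ for every $\epsilon>\alpha$.*

*(b) If $K_n/n$ has a positive finite limit, then $\liminf_n\Delta_n(\epsilon)>0$ for some $\epsilon>\alpha$.*

*(c) If $K_n/n\to\infty$, then for $\alpha<\epsilon<1$,*
$$\left(\frac{\alpha(1-\epsilon)}{\epsilon(1-\alpha)}\right)^{\ell}\le\liminf_n\Delta_n(\epsilon)\le\limsup_n\Delta_n(\epsilon)\le\left(\frac\alpha\epsilon\right)^{\ell}.$$

Appendix A gives the proof. The lower bounds use uniform labels and deterministic scores that ignore the features. The scores depend on $n$ and are not proposed as practical predictors.

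At nominal 90% and order one, conditional coverage can fall below 80% with probability approaching $4/9$, against the upper limit $1/2$ from Markov's inequality. Part (c) also shows that order $\ell$ does not control moment $\ell+1$. For $\alpha<\epsilon=1/(\ell+1)$, it gives rules with
$$\liminf_n\mathbb E\mu^{\ell+1}\ge\alpha^{\ell+1}\frac{\epsilon(1-\epsilon)^\ell}{\alpha(1-\alpha)^\ell}>\alpha^{\ell+1}=\lim_n\mathbb EB^{\ell+1}.$$

## 7 Related work, limitations, and conclusion

The score model, the two families, and the case $\ell=1$ of Theorem 2(a,b) are due to Chopra (2026). The benchmark laws of Vovk (2012), Marques (2023), and Gazin et al. (2024) require exchangeable scores, which count reuse does not provide. Liang and Barber (2023) obtain conditional guarantees for full conformal prediction from stability and inflation of the sets. Zeng et al. (2025) bound the coverage gap from calibration reuse through the complexity of the tuned family. Theorems 2 and 3 need neither inflation nor a complexity term. Scenario optimization gives Beta bounds for fitted decisions, with parameters that grow with the dimension or the size of a determining subsample (Campi and Garatti, 2008; Calafiore, 2026). Here every calibration label may affect the score, and the Beta parameters are unchanged.

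**Sources of the methods.** Lemma 1 belongs to the set-pair theory begun by Bollobás (1965), into which Lovász (1977) introduced exterior algebra. Our contribution is the reduction from count reuse through the two potentials. Condition (3) resembles the P-function condition of Moré and Rheinboldt (1973). Appendix A selects, from exponentially many random sets, one that the sample underrepresents. Dewasurendra (2026) uses this rare-feature mechanism for lower bounds under uniform stability. We implement the selection by an exponential race, as in Li and El Gamal (2018).

**Limitations.** The bounds are one-sided, and valid count rules may overcover. Statements about $\mu$ require iid marked rows. Pooled marks are covered by the batch statements, which assume exchangeability of the entire pool. We do not know whether exact stochastic domination extends to all monotone separable rules, or to normalized rules with $K\ge3$. The example in Section 4 shows that a proof would need more than (3).

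For monotone separable and normalized scores, reusing the counts costs nothing in the moments of conditional miscoverage. For additive penalties it costs nothing in any upper tail probability. For general scores with large catalogs, the single-transfer criterion secures the mean but does not ensure concentration.

## Appendix A. Proof of Theorem 5

**Small catalogs.** We may assume $\epsilon<1$. Condition on the calibration labels. The score function is then fixed, and the calibration rows are independent with their class-conditional laws. Choose $t$ such that a fresh score satisfies $\Pr\{S_*>t\}\le\epsilon\le\Pr\{S_*\ge t\}$.

If $\mu>\epsilon$, the $k$th smallest calibration score is below $t$. At most $r-1\le\alpha n$ calibration scores then reach $t$. The number that reach $t$ has conditional variance at most $n/4$ and conditional mean at least $n(\epsilon-\|c/n-\pi\|_1)$, where $\pi$ is the label law. Since $\mathbb E\|c/n-\pi\|_1\le\sqrt{K/n}$, the Markov and Chebyshev inequalities prove (a), uniformly over laws and rules.

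The upper bound in (c) follows from Theorem 2(a), Markov's inequality, and $m_\ell\to\alpha^\ell$.

**A rule of order $\ell$.** Take uniform labels, and let $n/K\to\lambda\in[0,\infty)$. Fix $q\in(0,1)$, $R>1$, and an integer $C\ge1$. Independently of the data, give each $J\subseteq[K]$ an independent exponential variable $E_J$ of rate $q^{|J|}(1-q)^{K-|J|}$. With $c(J)=\sum_{h\in J}c_h$, define
$$\xi_J(c)=E_JR^{c(J)},\qquad\Psi_j(c)=-R^{-\ell c_j}\min_{J\ni j}\xi_J(c).$$
Moving at most $\ell$ counts multiplies each $\xi_J$ by at most $R^\ell$. For a gaining class, it multiplies $R^{-\ell c_j}$ by at most $R^{-\ell}$. Thus (3) holds for every realization of $(E_J)$.

**The winning set.** Given $c$, the $\xi_J$ are independent exponentials with rates $\nu_J=q^{|J|}(1-q)^{K-|J|}R^{-c(J)}$. Their minimizer $J^*$ has law proportional to $\nu_J$. It therefore contains the classes independently, with probabilities $\theta(c_h)$, where
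$$\theta(m)=\frac{qR^{-m}}{1-q+qR^{-m}}.$$
Put $\nu=\sum_J\nu_J$. Given $c$ and $J^*$, the minimum $\xi_{(1)}$ and the gap $\xi_{(2)}-\xi_{(1)}$ are independent exponentials of rates $\nu$ and $\nu-\nu_{J^*}$. For $y=R^{\ell C}$,
$$\Pr\{\xi_{(2)}>y\,\xi_{(1)}\mid c,J^*\}=\frac{\nu}{\nu+(y-1)(\nu-\nu_{J^*})}\ge R^{-\ell C}.\tag{9}$$

On this event, every class in $J^*$ scores at least $-\xi_{(1)}$. Every class $h\notin J^*$ with $c_h\le C$ scores at most $-\xi_{(2)}/y<-\xi_{(1)}$. Let
$$N=\sum_{h\notin J^*}c_h\mathbf 1\{c_h\le C\}.$$
If also $N\ge k$, all classes in $J^*$ are excluded, and $\mu\ge|J^*|/K$.

**Two laws of large numbers.** Let $Z\sim\operatorname{Pois}(\lambda)$, with $Z=0$ when $\lambda=0$. In probability,
$$|J^*|/K\to\mathbb E\theta(Z),\qquad N/n\to\mathbb E\big[(1-\theta(Z+1))\mathbf 1\{Z<C\}\big].\tag{10}$$
The means converge because a fixed class has count $\operatorname{Bin}(n,1/K)$, while the class of a fixed calibration row has count $1+\operatorname{Bin}(n-1,1/K)$. Given $c$, the variances are at most $1/K$ and $C/n$. Changing one label changes the conditional means by at most $2/K$ and $2C/n$. By the Efron–Stein inequality, those means have variances $O(n/K^2)$ and $O(1/n)$. This proves (10).

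Suppose the first limit exceeds $\epsilon$ and the second exceeds $1-\alpha$. Then (9) gives $\Pr\{\mu>\epsilon\}\ge R^{-\ell C}-o(1)$ on average over $(E_J)$. For each $n$, some fixed realization attains at least the average. Hence $\liminf_n\Delta_n(\epsilon)\ge R^{-\ell C}$.

**Choice of parameters.** For (b), take $R=2$. We have $\mathbb E\theta(Z+1)<\mathbb E\theta(Z)$, and both are continuous in $q$ with endpoint limits zero and one. Choose $q$ so that their average is $\alpha$. Then choose $\epsilon\in(\alpha,\mathbb E\theta(Z))$ and $C$ large enough that the second limit in (10) exceeds $1-\alpha$.

For (c), take $C=1$. The limits are $q$ and $1-\theta(1)$, so it suffices that
$$q>\epsilon,\qquad R>\frac{q(1-\alpha)}{\alpha(1-q)}.$$
Letting $R$ and then $q$ decrease to these bounds completes the proof. ∎
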